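# How Fast Can Gradients Delete? Curvature Limits on Answer-Blind Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient unlearning can make a model refuse long before it removes what the model knows. Zhang, Sun and Sheng proved this for a linear memory with a squared loss. Could another loss or architecture delete sooner? We measure deletion by the information about the forgotten answers that survives Gaussian noise of any fixed size on the weights. We consider losses that do not use these answers and whose Hessian has operator norm at most $L$ and nuclear norm at most $rL$ everywhere. For convex losses, a gradient step of size $1/(2L)$ erases at most $2r$ bits, in any dimension and however the answers are stored. The factor two is optimal in the limit of small steps. Erasing $N$ bits therefore takes at least order $N/r$ steps. Without convexity this is false. We prove a lower bound of order $\sqrt{N/r}$ for erasing a fixed fraction of $N$ stored bits when the data determine the original weights, and we construct a loss that attains it. With momentum, the convex and nonconvex exponents become $1/2$ and $1/4$, up to a logarithm of the distance travelled. All four exponents are attained in a key-value memory. For independent answers, the nonconvex constructions lose a logarithmic factor.

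## 1 Introduction

An unlearning method should leave a model that carries no information about the forgotten facts beyond what the retained data imply. Zhang, Sun and Sheng (2026) call such knowledge *absent* and give a test that can refute absence. They also explain why unlearned models fail it. In a linear key-value memory whose forgotten keys share a component, gradient descent toward refusal succeeds almost at once, while the stored answers fade over a number of steps proportional to the number of facts.

Their Theorem 6.1 solves the dynamics of one quadratic loss with one arrangement of keys, and other losses are checked only in simulation. This leaves open whether a better loss would remove the delay. A general answer has two obstacles. A small gradient step is invertible, so with exact weights it erases nothing. Gradient steps do shrink volume at a known rate, but the possible memories form a finite set, and a map can bring finitely many points together without shrinking any volume.

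We measure hidden information after adding Gaussian noise to the weights, and we bound how quickly it falls. The bounds apply to losses that do not use the forgotten answers, such as training toward refusal or fine-tuning on retained data. They assume a global bound $L$ on the curvature of the loss and a global bound $r$ on its effective rank. For convex losses, gradient descent erases information at most twice as fast as these bounds allow it to shrink log-volume. This is an analogue of Landauer's principle that holds at every noise level. Cross-entropy over a large vocabulary attains the factor two in the limit. In the memory of Zhang et al., the effective rank stays bounded as facts are added, which accounts for the delay they found.

Nonconvex losses escape this bound, and we determine by how much. With the same curvature and step size, a nonconvex loss can delete order $N$ bits in order $\sqrt{N/r}$ steps. No loss does better when the data determine the original weights. Momentum gains one more square root in both the convex and the nonconvex case. It gains no more, apart from a logarithm of the distance travelled.

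## 2 Hidden Information at a Resolution

**Setting.** We use the setting of Zhang et al. (2026). The forget set $F$ has $N$ questions with $K$ possible answers each. The forgotten answers $Y_F$ have an arbitrary joint law, and $D_R$ contains the retained data and the base model. A model is a weight vector $w\in\mathbb R^D$. The original weights $w_0$ have a finite second moment and may depend on all the data and on random seeds. Information is in nats unless we say bits.

**Definition 2.1.** Let $Z$ be an independent standard Gaussian vector and let $\sigma>0$. The *hidden information at resolution $\sigma$* is
$$I_\sigma(w)=I(w+\sigma Z;\,Y_F\mid D_R).$$

This quantity is at most the hidden information $I(w;Y_F\mid D_R)$. It is zero exactly when the knowledge is absent, because Gaussian convolution is injective. It is also what remains when unlearning ends by adding noise to the weights.

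**Definition 2.2.** A twice continuously differentiable loss has *curvature $(L,r)$* if, at every point, the absolute eigenvalues of its Hessian are at most $L$ and sum to at most $rL$. Losses $J_0,J_1,\ldots$ are *answer-blind* if the questions and $D_R$ determine them.

The bound $L$ limits the step size, and $r$ is an effective rank. The losses may change between steps, and a random minibatch order can be included in $D_R$. Some restriction on the use of answers is needed, because a linear loss built from them can subtract the whole memory in one step with no curvature.

**The key-value memory.** The memory of Zhang et al. maps a key $h(x)$ to logits $Wh(x)$ over the answers and a refusal output, and it starts with logits $\kappa e_{Y(x)}$. Cross-entropy toward refusal on arbitrary forgotten keys has curvature
$$L=\lambda/2,\qquad r=2\lambda^{-1}\sum_{x\in F}\|h(x)\|^2,$$
where $\lambda$ is the largest eigenvalue of their Gram matrix. This holds because the softmax Hessian has norm at most $1/2$ and trace at most one. The keys of Zhang et al. have a shared component of strength $\mu$, with $\|h(x)\|^2=1+\mu^2$ and $\lambda=1+\mu^2N$. For $\mu>0$ this gives $r\le2(1+\mu^{-2})$. Their squared loss has $r\le(K+1)(1+\mu^{-2})$ on the span of the forgotten keys, which evolves separately from the rest of the memory.

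## 3 How Much a Gradient Step Can Erase

**Theorem 3.1.** *Let $w_{j+1}=w_j-\eta_j\nabla J_j(w_j)$, with answer-blind losses of curvature $(L,r)$ and fixed steps $0\le\eta_j<1/L$. Put $t=-\sum_{j<k}\ln(1-\eta_jL)$, and let $\sigma>0$.*

*(i) If the losses are convex, then*
$$I_\sigma(w_k)\ge I_\sigma(w_0)-2rt.$$

*(ii) If $w_0$ is a function of $(D_R,Y_F)$, then, with or without convexity,*
$$\sqrt{I_\sigma(w_k)}\ge\sqrt{I_\sigma(w_0)}-t\sqrt{3r/2}.$$

*(iii) No constant below $2$ makes (i) true, even for cross-entropy toward refusal in a key-value memory.*

The proof draws a second model from the posterior given the noisy weights. The rate of erasure is the correlation between the gradient at the second model and the noise added to the first. Convexity bounds this correlation by the increase in loss when the first model receives twice that noise. Without convexity, we show that the noisy weights still predict the gradient, with an error that does not grow with the dimension. Appendix A contains all proofs.

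A step of size $1/(2L)$ on a convex loss erases at most $2r$ bits. For cross-entropy with $\mu=0.5$, this is at most 20 bits, whatever the number of facts, the number of answers or the resolution. For the squared loss with fixed $K$ and $\mu>0$, erasing order $N$ bits takes order $N$ steps or more. This recovers the dependence on $N$ in Theorem 6.1(b) of Zhang et al. without solving the dynamics.

**Corollary 3.2.** *Take the conditions of Theorem 3.1(i).*

*(i) Let $H_0=H(Y_F\mid w_0+\sigma Z,D_R)$, and let $T$ be a uniformly random subset of $F$ of a fixed size below $N$. Some audit that receives $w_k+\sigma Z$, $D_R$ and the answers on $T$ has expected error rate at most $(H_0+2rt)/(|T|+1)$ on $F\setminus T$.*

*(ii) If the losses also depend on a finite-valued message $S$, which may be computed from the answers and the weights, then Theorem 3.1(i) holds with $2rt+H(S\mid D_R)$ in place of $2rt$.*

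Part (i) has the form of the power bound in Theorem 4.1 of Zhang et al., with $H_0+2rt$ in place of the length of a restoring edit. If the original model tolerates the noise, so that $H_0$ is bounded, then $O(rk)$ revealed facts suffice to undo $k$ steps of size $1/(2L)$ to any fixed accuracy. Part (ii) covers stopping rules that monitor the forgotten answers. Choosing a checkpoint among $w_0,\ldots,w_k$ erases at most $\ln(k+1)$ further nats.

## 4 What Momentum Adds

A *momentum method with step $\eta$* has updates
$$w_j-w_{j-1}=-\sum_{i<j}q_{ji}\nabla J_i(w_i),\qquad |q_{ji}|\le\eta,$$
with fixed coefficients. This includes the heavy ball method with momentum in $[0,1]$, and Nesterov's method with $\eta$ twice its learning rate. We measure the distance travelled by $\Lambda$, where $\Lambda^2=k\sum_{j=1}^k\mathbb E\|w_j-w_{j-1}\|^2$.

**Theorem 4.1.** *Run a momentum method with step $\eta$ on answer-blind losses of curvature $(L,r)$. For every $\sigma>0$,*
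$$I_\sigma(w_k)\ge I_{\sqrt2\sigma}(w_0)-B\ln\Big(1+\frac{\Lambda^2}{B\sigma^2}\Big),$$
*where we may take*

*(i) $B=3r\,\eta Lk^2$ if the losses are convex, and*

*(ii) $B=6r\,(\eta Lk^2)^2$ in general.*

Momentum can move information between the weights and the velocity, so the proof treats the whole trajectory at once. We give the auditor a noisy copy of every update. These copies recover the original weights at resolution $\sqrt2\sigma$. The curvature bound makes the updates so predictable from the noisy trajectory that the copies add little information.

## 5 When Nonconvex Losses Delete Faster

Take the key-value memory with orthonormal keys, $K=2$ and $\kappa=\sqrt2$, and let the forgotten answers be independent of $D_R$. The differences between the two answer logits on $F$, divided by $\sqrt2$, are orthonormal coordinates of the weights. No other coordinate depends on the forgotten answers. We can therefore write $w_0=y\in\{\pm1\}^N$. Let $N=rn$, with integers $r\ge1$ and $n\ge2$.

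**Theorem 5.1.** *There are absolute constants $c,C>0$ for which the following hold.*

*(i) In each case below, some loss $\Psi$ of curvature $(1,r)$ satisfies $\nabla\Psi(y)=\epsilon y$ for all $y\in\mathcal C$.*

- *(a) $\Psi$ is convex, $\mathcal C=\{\pm1\}^N$ and $\epsilon=1/n$.*
- *(b) $\mathcal C=\{\pm1\}^N$ and $\epsilon=c/\sqrt{n\ln n}$.*
- *(c) $\mathcal C$ is a suitable set of at least $e^{N/8}$ sign vectors and $\epsilon=c/\sqrt n$.*

*(ii) In each case, for $y\in\mathcal C$, gradient descent with step $1/2$ can reach $w_k=(1-\epsilon/2)^ky$. A momentum method with step at most $1/2$ can reach exact absence in $\lceil3/\sqrt\epsilon\rceil$ steps with $\Lambda^2\le20N$. These runs use answer-blind losses of curvature $(1,r)$, which are convex in case (a). With $r$ spare weights, each run can use a single loss for all its steps.*

*(iii) Every loss of curvature $(1,r)$ with $\nabla\Psi(y)=\epsilon y$ on all of $\{\pm1\}^N$ has $\epsilon\le C/\sqrt{n\ln n}$.*

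Near each possible memory, the nonconvex loss is a wave in each of $r$ blocks of weights, with a slope that pushes the memory toward the origin. A wave curves in only one direction. Its height is small, so it can be switched off between neighboring memories at little cost in curvature. The waves then move inward with the weights.

**Corollary 5.2.** *Let $y$ be uniform on the set in case (c), so that $I_{1/4}(w_0)\ge N/10$. Consider answer-blind runs of curvature $(1,r)$ with step at most $1/2$, and require $\Lambda^2\le20N$ for momentum. Up to absolute constants, the least number of steps that can achieve $I_{1/4}(w_k)\le N/100$ is as follows.*

| | Gradient descent | Momentum |
|---|---|---|
| Convex losses | $n$ | $n^{1/2}$ |
| All losses | $n^{1/2}$ | $n^{1/4}$ |

*For independent uniform answers, the same lower bounds hold. The first row is attained, and the second is attained with $n\ln n$ in place of $n$. Without the restriction on $\Lambda$, the momentum lower bounds hold with $n/\ln(e+\Lambda^2/N)$ in place of $n$.*

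## 6 Related Work

**The cost of unlearning.** The closest result is Theorem 6.1 of Zhang et al. (2026). *Early Memories Don't Fade Easily* (2026) studies the difficulty of unlearning in two-layer linear networks. Neel et al. (2021) and Chien et al. (2024) bound how many gradient steps suffice when noise is added. Van Waerebeke et al. (2025) bound the minimax time for strongly convex objectives, and Radić et al. (2026) bound what a model must store to permit deletion. Our lower bounds apply to each memory and each loss that meet the stated conditions.

**Volume and information.** The link between erasure and compression of state space is due to Landauer (1961), and Bennett (1982) explains why a copy of the data removes the cost. Duvenaud et al. (2016) track the differential entropy of gradient iterates through the Jacobian determinant, which they approximate with traces of the Hessian. That calculation suggests Theorem 3.1(i), but it does not control a finite set of memories. It also does not distinguish convex from nonconvex losses, which Corollary 5.2 separates. Aishwarya and Li (2024) prove that contracting a random vector cannot raise its entropy after Gaussian smoothing. Our proof gives a reverse inequality for convex gradient steps. Ziyin et al. (2026) study the time-reversal asymmetry of training with finite steps.

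**Noise on the weights.** Golatkar et al. (2020) use noisy weights to bound the information left after unlearning from above. Neu et al. (2021) use perturbed trajectories and the sensitivity of gradients to noise to bound the information that training acquires. Theorem 4.1 uses a related device for the information that training loses. The identities for Gaussian channels come from Guo et al. (2005) and Palomar and Verdú (2006). The square-root gain of momentum on quadratics goes back to Polyak (1964).

## 7 Conclusion

Under a global curvature bound, answer-blind gradient descent on a convex loss erases a bounded number of bits per step. When the effective rank stays bounded, the linear delay found by Zhang et al. therefore holds for every convex loss. Nonconvexity and momentum can each shorten the delay by a square root, and under our assumptions these exponents are optimal.

## Limitations

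The curvature bounds are global, and we do not establish them for transformers. We do not cover adaptive preconditioners such as Adam, or secret noise injected during unlearning. Theorem 3.1(ii) requires any training seed to be part of $D_R$. The audit in Corollary 3.2 need not be efficient. The fast nonconvex losses are built for one memory, and we do not know whether natural losses achieve a similar gain. For independent answers, Theorem 5.1(iii) shows that the logarithm is necessary for uniform shrinking, but other trajectories might avoid it.

## References

Aishwarya, G. and Li, D. The Kneser–Poulsen phenomena for entropy. arXiv preprint, 2024.

Bennett, C. H. The thermodynamics of computation: a review. *International Journal of Theoretical Physics*, 21, 1982.

Chien, E., Wang, H., Chen, Z., and Li, P. Langevin unlearning: A new perspective of noisy gradient descent for machine unlearning. *NeurIPS*, 2024.

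Duvenaud, D., Maclaurin, D., and Adams, R. P. Early stopping as nonparametric variational inference. *AISTATS*, 2016.

*Early Memories Don't Fade Easily: On the Difficulty of Unlearning Pretraining Knowledge.* arXiv:2612.29954, 2026.

Golatkar, A., Achille, A., and Soatto, S. Eternal sunshine of the spotless net: Selective forgetting in deep networks. *CVPR*, 2020.

Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 2005.

Landauer, R. Irreversibility and heat generation in the computing process. *IBM Journal of Research and Development*, 5, 1961.

Neel, S., Roth, A., and Sharifi-Malvajerdi, S. Descent-to-delete: Gradient-based methods for machine unlearning. *ALT*, 2021.

Neu, G., Dziugaite, G. K., Haghifam, M., and Roy, D. M. Information-theoretic generalization bounds for stochastic gradient descent. *COLT*, 2021.

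Palomar, D. P. and Verdú, S. Gradient of mutual information in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, 52, 2006.

Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4, 1964.

Radić, L., Singhal, V., and Sanyal, A. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

Van Waerebeke, M., Lorenzi, M., Neglia, G., and Scaman, K. When to forget? Complexity trade-offs in machine unlearning. *ICML*, 2025.

Zhang, X., Sun, L., and Sheng, V. S. Suppressed or absent? A statistical test for language model unlearning. arXiv:2611.40372, 2026.

Ziyin, L., Ren, Y., Levine, A., and Chuang, I. Thermodynamic irreversibility of training algorithms. arXiv:2605.21933, 2026.

## A Proofs

Throughout, we condition on $D_R$, which fixes the losses, and write $Y=Y_F$. The bounds then follow by averaging over $D_R$, with Minkowski's inequality for Theorem 3.1(ii) and Jensen's inequality for Theorem 4.1.

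**Gaussian channels.** Write $\mathcal I_\sigma(X)=I(X;X+\sigma Z)$ and $\operatorname{mmse}(X\mid U)=\mathbb E\|X-\mathbb E[X\mid U]\|^2$. For a square-integrable real vector $X$, the gradient of $I(X;AX+Z)$ with respect to the matrix $A$ is $A\,\mathbb E[\operatorname{Cov}(X\mid AX+Z)]$ (Palomar and Verdú, 2006). Apply this to a square-integrable pair $(X,G)$, with $X_s=X-sG$ and $U=X_s+\sigma Z$. We obtain
$$-\frac{d}{ds}\mathcal I_\sigma(X_s)=\sigma^{-2}\,\mathbb E\langle G,\,X_s-\mathbb E[X_s\mid U]\rangle.\tag{1}$$
We also use the identity of Guo et al. (2005),
$$\mathcal I_\sigma(X)=\frac12\int_0^{1/\sigma^2}\operatorname{mmse}(X\mid X+u^{-1/2}Z)\,du.\tag{2}$$
Its integrand is nonincreasing, so
$$\operatorname{mmse}(X\mid X+\sigma Z)\le2\sigma^2\mathcal I_\sigma(X)\le\mathbb E\|X\|^2.\tag{3}$$

A *posterior copy* $(X',Z')$ is a conditionally independent copy of $(X,Z)$ given $X+\sigma Z$. It has the law of $(X,Z)$ and satisfies $X'+\sigma Z'=X+\sigma Z$.

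For a loss of curvature $(L,r)$, the heat equation gives
$$\big|\mathbb EJ(x+sZ)-J(x)\big|=\frac12\Big|\int_0^{s^2}\mathbb E\,\Delta J(x+\sqrt uZ)\,du\Big|\le\frac{rLs^2}2.\tag{4}$$

**Lemma A.1.** *Let $J$ be convex with curvature $(L,r)$. Let $w$ and $w'$ be square-integrable with the same law, and let $w+sZ=w'+sZ'$ with $s>0$. Suppose that $Z$ and $\xi$ are standard Gaussian vectors, each independent of $w$, and that $Z'$ is a standard Gaussian vector independent of $w'$. Then*
$$\mathbb E\langle\nabla J(w'),\xi\rangle\le2rLs.$$

*Proof.* Put $g'=\nabla J(w')$. Since $w-w'=s(Z'-Z)$, convexity gives
$$J(w+2s\xi)\ge J(w')+s\langle g',\,2\xi+Z'-Z\rangle.$$
We have $\mathbb EJ(w')=\mathbb EJ(w)$ and $\mathbb E\langle g',Z'\rangle=0$. Taking expectations and using (4) yields
$$2\,\mathbb E\langle g',\xi\rangle-\mathbb E\langle g',Z\rangle\le2rLs.$$
The choice $\xi=Z$ gives $\mathbb E\langle g',Z\rangle\le2rLs$. Substituting this back proves the claim for every $\xi$. ∎

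**Lemma A.2.** *Every loss of curvature $(L,r)$ satisfies $\mathbb E\|\nabla J(x+sZ)-\nabla J(x)\|^2\le3rL^2s^2$ for all $x$ and all $s>0$.*

*Proof.* The squared Frobenius norm of the Hessian is at most $rL^2$. By the Gaussian Poincaré inequality, the total variance of $\nabla J(x+sZ)$ is at most $rL^2s^2$.

The bias is $\nabla e(x)$, where $e(x)=\mathbb EJ(x+sZ)-J(x)$. The Hessian of $e$ has norm at most $2L$, and $|e|\le rLs^2/2$ by (4). For a unit vector $v$ and $h>0$, Taylor expansion of $e(x+hv)-e(x-hv)$ gives
$$2h\langle\nabla e(x),v\rangle\le rLs^2+2Lh^2.$$
Taking $h=s\sqrt{r/2}$ gives $\|\nabla e(x)\|^2\le2rL^2s^2$. Add the variance and the squared bias. ∎

**Theorem 3.1(i).** Consider one step, with input $X$, loss $J$ and size $\eta$. For $0\le s\le\eta$, the map $\Phi_s=\mathrm{Id}-s\nabla J$ is a $C^1$ diffeomorphism, because $s\nabla J$ is a strict contraction. The field $\nabla J\circ\Phi_s^{-1}$ has Jacobian $A(\mathrm{Id}-sA)^{-1}$, where $A$ is the Hessian of $J$ at the preimage. This Jacobian is symmetric, so the field is the gradient of a loss $J^s$. That loss has curvature $(L_s,r)$ with $L_s=L/(1-sL)$, and it is convex when $J$ is.

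Put $X_s=\Phi_s(X)$, so that $\nabla J(X)=\nabla J^s(X_s)$. Let $(X_s',Z')$ be a posterior copy given $U=X_s+\sigma Z$. By (1), the symmetry between the two copies and Lemma A.1,
$$
\begin{aligned}
-\frac d{ds}\mathcal I_\sigma(X_s)&=\sigma^{-2}\,\mathbb E\langle\nabla J^s(X_s'),X_s'-X_s\rangle\\
&=\sigma^{-1}\,\mathbb E\langle\nabla J^s(X_s'),Z\rangle\le2rL_s.
\end{aligned}
$$
The first line also equals
$$\tfrac12\sigma^{-2}\,\mathbb E\langle\nabla J^s(X_s')-\nabla J^s(X_s),\,X_s'-X_s\rangle,$$
which is nonnegative by convexity. This holds for every input law. Applying it to the law of $X$ given each value of $Y$ shows that $I(U;X_s\mid Y)$ is nonincreasing in $s$.

Now $I(U;Y)=\mathcal I_\sigma(X_s)-I(U;X_s\mid Y)$, so $I(U;Y)$ falls at rate at most $2rL_s$. Finally $\int_0^\eta L_s\,ds=-\ln(1-\eta L)$, and we sum over the steps.

**Theorem 3.1(ii).** Here $X_s$ is a function of $Y$, so $I(U;Y)=\mathcal I_\sigma(X_s)$. The error $X_s-\mathbb E[X_s\mid U]$ is orthogonal to functions of $U$. We may therefore replace $G$ in (1) by $\nabla J^s(X_s)-\nabla J^s(U)$. The Cauchy–Schwarz inequality, Lemma A.2 and (3) give
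$$-\frac d{ds}\mathcal I_\sigma(X_s)\le\sigma^{-2}\sqrt{3rL_s^2\sigma^2}\,\sqrt{2\sigma^2\mathcal I_\sigma(X_s)}=L_s\sqrt{6r\,\mathcal I_\sigma(X_s)}.$$
For every $\delta>0$, the quantity $\sqrt{\mathcal I_\sigma(X_s)+\delta}$ thus falls at rate at most $L_s\sqrt{3r/2}$. Integrate, let $\delta\to0$ and sum over the steps.

**Theorem 3.1(iii).** Take one fact with a unit key and a uniform answer. The weights along the key are the logits, with $w_0=\kappa e_Y$, and cross-entropy toward refusal has curvature $(1/2,2)$. Fix $\delta\in(0,1)$ and choose
$$\kappa=(1+2\delta)\ln K,\qquad\eta=\delta,\qquad k=\lfloor\ln K\rfloor,\qquad\kappa/\sigma=\sqrt{2\ln K}+(\ln K)^{1/4}.$$
As $K\to\infty$, the largest noisy answer logit identifies $Y$ with probability tending to one. Fano's inequality gives $I_\sigma(w_0)=(1-o(1))\ln K$.

Each step lowers the answer logits and raises the refusal logit, in each case by at most $\delta$. Throughout the run, the stored logit is therefore at least $(1+\delta)\ln K$, the other answer logits are at most zero, and the refusal logit is at most $\delta\ln K$. The stored answer has softmax probability at least $1-2K^{-\delta}$, so its margin over the other answers falls by $(1-o(1))\delta$ per step.

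By symmetry, $w_k$ is $ae_Y$ plus a constant vector, with $a=(1+\delta+o(1))\ln K$. By (3),
$$I_\sigma(w_k)\le\frac{a^2}{2\sigma^2}=\Big(\frac{(1+\delta)^2}{(1+2\delta)^2}+o(1)\Big)\ln K.$$
The run erases at least $(2\delta-O(\delta^2)-o(1))\ln K$ nats, while $rt=-2k\ln(1-\delta/2)\le(\delta+O(\delta^2))\ln K$. Let $K\to\infty$ and then $\delta\to0$.

**Corollary 3.2.** Write $M_j=w_j+\sigma Z$.

(i) Order $F$ at random as $x_1,\ldots,x_N$. Let $h_m$ be the conditional entropy of $Y(x_{m+1})$ given $M_k$ and the first $m$ answers, averaged over the order. Symmetry and conditioning show that $h_m$ is nonincreasing. The chain rule and Theorem 3.1(i) give $\sum_mh_m=H(Y\mid M_k)\le H_0+2rt$. Hence $h_{|T|}\le(H_0+2rt)/(|T|+1)$. The audit predicts the most likely answer to each question. Its error is at most $h_{|T|}$, since every distribution $p$ satisfies $1-\max p\le-\ln\max p\le H(p)$.

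(ii) Theorem 3.1(i) holds for every joint law of $(w_0,Y)$, so we may apply it given $S$. Then
$$
\begin{aligned}
I(M_k;Y)+H(S)&\ge I(S;Y)+I(M_k;Y\mid S)\\
&\ge I(S;Y)+I(M_0;Y\mid S)-2rt\ge I(M_0;Y)-2rt.
\end{aligned}
$$

**Theorem 4.1.** Put $P_j=\sqrt k\,(w_j-w_{j-1})$, $P=(P_1,\ldots,P_k)$ and $X=(w_k,P)$. For $s>0$, observe $U=X+sZ$, with blocks $U=(U_0,U_P)$ and $Z=(Z_0,Z_1,\ldots,Z_k)$. For $0\le i<k$,
$$w_i=w_k-k^{-1/2}\sum_{j>i}P_j.$$
The same linear map sends $U$ to $w_i+s_i\zeta_i$, where $\zeta_i$ is standard Gaussian and independent of $(X,Y)$, and $s_i^2=s^2(2-i/k)\le2s^2$. We first show that
$$\operatorname{mmse}(P\mid U)\le Bs^2.\tag{5}$$

For convex losses, take a posterior copy $(X',Z')$ given $U$. Since $Z'$ is independent of $P'$,
$$
\begin{aligned}
\operatorname{mmse}(P\mid U)&=\mathbb E\langle P',P'-P\rangle=s\sum_{j=1}^k\mathbb E\langle P_j',Z_j\rangle\\
&=s\sum_{i<k}\mathbb E\Big\langle\nabla J_i(w_i'),\,-\sqrt k\sum_{j>i}q_{ji}Z_j\Big\rangle.
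\end{aligned}
$$
The second vector in each inner product is a standard Gaussian vector, independent of $w_i$, times a scalar in $[0,k\eta]$. Also $w_i+s_i\zeta_i=w_i'+s_i\zeta_i'$. Lemma A.1 bounds each of the $k$ expectations by $2\sqrt2\,rLs\,k\eta$, which proves (5) in case (i).

For general losses, estimate $\nabla J_i(w_i)$ by $\nabla J_i(w_i+s_i\zeta_i)$. By Lemma A.2, the root mean square error is at most $\sqrt{6r}\,Ls$. The triangle inequality gives an estimate of each $P_j$ with root mean square error at most $k^{3/2}\eta\sqrt{6r}\,Ls$. Summing the $k$ squared errors proves (5) in case (ii).

We also have $\operatorname{mmse}(P\mid U)\le\Lambda^2$ and $\operatorname{mmse}(w_k\mid U)\le\operatorname{mmse}(w_k\mid U_0)$. Apply (2) to $X$ and to $w_k$, and use $\min(a,b)\le2ab/(a+b)$. This gives
$$\mathcal I_\sigma(X)-\mathcal I_\sigma(w_k)\le\frac12\int_0^{1/\sigma^2}\min(\Lambda^2,B/u)\,du\le B\ln\Big(1+\frac{\Lambda^2}{B\sigma^2}\Big).$$

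Now take $s=\sigma$. The observation $U$ determines $w_0+\sqrt2\sigma\zeta_0$, and it is independent of $Y$ given $X$. Therefore
$$I_{\sqrt2\sigma}(w_0)\le I(U;Y)=I_\sigma(w_k)+I(U_P;Y\mid U_0)\le I_\sigma(w_k)+I(U_P;X\mid U_0).$$
The last term equals $\mathcal I_\sigma(X)-\mathcal I_\sigma(w_k)$, which completes the proof.

**Theorem 5.1(i).** In case (a), take $\Psi(w)=\|w\|^2/(2n)$.

In the other cases, split the coordinates into $r$ blocks of size $n$. We construct $\psi$ on $\mathbb R^n$ whose Hessian has nuclear norm $O(1)$, and let $\Psi$ be a small constant times the sum of its $r$ copies. The Hessian of $\Psi$ is block diagonal, so $\Psi$ has curvature $(1,r)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,1/2]$ and one on $[3/4,\infty)$. Both constructions have the form
$$\psi(x)=\beta^{-1}\chi(m(x))\sin u(x),\qquad\beta\ge1,$$
where $u$ is locally affine on the support, with $\|\nabla u\|=\sqrt\beta$. Then
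$$
\begin{aligned}
\beta\nabla^2\psi={}&\sin u\,\big(\chi''\nabla m\nabla m^\top+\chi'\nabla^2m-\chi\nabla u\nabla u^\top\big)\\
&+\chi'\cos u\,\big(\nabla m\nabla u^\top+\nabla u\nabla m^\top\big).
\end{aligned}
$$
If $\|\nabla m\|=O(1)$ and $\nabla^2m$ has nuclear norm $O(\beta)$ on the support, then $|\psi|$, $\|\nabla\psi\|$ and the nuclear norm of $\nabla^2\psi$ are all $O(1)$.

In case (b), take
$$\beta=8\ln n,\qquad m(x)=-\beta^{-1}\ln\sum_ie^{-\beta|x_i|},\qquad u(x)=\sqrt{\beta/n}\,(\|x\|_1-n).$$
Since $m(x)\le\min_i|x_i|$, the function $\psi$ vanishes near the coordinate hyperplanes and is smooth. Let $p$ be the probability vector proportional to $e^{-\beta|x_i|}$. Up to the signs of the coordinates, $\nabla m=p$ and $\nabla^2m=-\beta(\operatorname{diag}p-pp^\top)$, which gives the required bounds. Every sign vector $y$ has $m(y)=7/8$ and $u(y)=0$. Hence $\psi(y)=0$ and $\nabla\psi(y)=y/\sqrt{\beta n}$.

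In case (c), Hoeffding's inequality shows that a Hamming ball of radius $n/4$ holds at most a fraction $e^{-n/8}$ of the cube. Greedy selection gives at least $e^{n/8}$ sign vectors with pairwise Euclidean distances above $\sqrt n$. Let $\mathcal C$ be the product of $r$ copies of this code. On the ball of radius $\sqrt n/2$ around a codeword $y$, take
$$\beta=1,\qquad m(x)=1-2\|x-y\|^2/n,\qquad u(x)=(\langle x,y\rangle-n)/\sqrt n.$$
Set $\psi=0$ outside these disjoint balls. The function is smooth, $\|\nabla m\|\le2$, and $\nabla^2m$ has nuclear norm $4$. At each codeword, $\psi(y)=0$ and $\nabla\psi(y)=y/\sqrt n$.

**Theorem 5.1(ii).** For $a>0$, the loss $a^2\Psi(w/a)$ has curvature $(1,r)$, and its gradient at $ay$ is $\epsilon ay$. Use this loss with $a=a_j$ at step $j$. For gradient descent, $a_j=(1-\epsilon/2)^j$ gives $w_j=a_jy$.

For momentum, let $k=\lceil3/\sqrt\epsilon\rceil$ and $\omega=\pi/(2k+1)$. Set every coefficient to $\eta=4\sin^2(\omega/2)/\epsilon\le\pi^2/36$. Then $w_j=a_jy$, where
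$$a_{j+1}-2a_j+a_{j-1}=-\eta\epsilon a_j,\qquad a_{-1}=a_0=1.$$
The solution $a_j=\cos((j+\frac12)\omega)/\cos(\omega/2)$ is positive for $j<k$ and zero at $j=k$, so the knowledge is absent from $w_k$. Since $|a_j-a_{j-1}|\le\pi/k$, we have $\Lambda^2\le\pi^2N$.

In case (a) the loss is the same at every step. In the other cases, scale $\psi$ so that $\nabla\psi(y)=\epsilon y$, and multiply it by $\chi(2-\|x\|^2/n)$. This changes nothing near the sign vectors, keeps the bounds on $\psi$ up to constants, and confines its support to $\|x\|^2\le3n/2$. Give each block a spare weight $b=\sqrt n\,a$ that starts at $a=1$. Choose $0<\theta\le\min_{j<k}a_j$, and use the block loss
$$J(w,b)=\chi(a/\theta)\,G(w,a)+\epsilon b^2,\qquad G(w,a)=a^2\psi(w/a),$$
with the first term equal to zero for $a\le\theta/2$. With $x=w/a$,
$$
\begin{aligned}
\nabla_wG&=a\nabla\psi,&\partial_aG&=a(2\psi-\langle x,\nabla\psi\rangle),\\
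\partial_a\nabla_wG&=\nabla\psi-\nabla^2\psi\,x,&\partial_a^2G&=2\psi-2\langle x,\nabla\psi\rangle+x^\top\nabla^2\psi\,x.
\end{aligned}
$$
The first two derivatives of $\chi(a/\theta)$ are $O(1/a)$ and $O(1/a^2)$. Hence $\|\partial_a\nabla_wJ\|=O(\sqrt n)$ and $|\partial_a^2J|=O(n)$. In the coordinates $(w,b)$, the Hessian has nuclear norm $O(1)$, and this is at most one when $c$ is small enough.

At $w=ay$ with $a\ge\theta$, we have $\nabla_wJ=\epsilon w$ and $\partial_bJ=-\epsilon b+2\epsilon b=\epsilon b$. Both runs therefore follow the same trajectories as before, with $b_j=\sqrt n\,a_j$. The spare weights do not depend on $y$. They double $\Lambda^2$, and $2\pi^2<20$.

**Theorem 5.1(iii).** Let $y$ be uniform on the cube and let $U=y+sZ$. Lemma A.2 gives
$$\epsilon N=\mathbb E\langle\nabla\Psi(y),y\rangle\le s\sqrt{3rN}+\sum_i\mathbb E[y_i\,\partial_i\Psi(U)].$$
For a function $f$ with bounded continuous derivative, $\mathbb E[y_if(U_i)]=\mathbb Ef'(v+sZ_i)$, where $v$ is independent and uniform on $[-1,1]$. The density of $v+sZ_i$ is at most $2e^{1/(2s^2)}$ times that of $U_i$, by comparison with the Gaussian centered at the nearer of $\pm1$. Conditioning on the other coordinates bounds the sum by
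$$2e^{1/(2s^2)}\,\mathbb E\sum_i|\partial_i^2\Psi(U)|\le2re^{1/(2s^2)},$$
since the absolute diagonal entries of a matrix sum to at most its nuclear norm. Taking $s^2=2/\ln n$ gives $\epsilon\le\sqrt{6/(n\ln n)}+2n^{-3/4}$.

**Corollary 5.2.** Both answer distributions have entropy at least $N/8$. At resolution $\sqrt2/4$, the sign of a noisy coordinate is wrong with probability below $0.003$, whose binary entropy is below $0.025$. Hence $I_{1/4}(w_0)\ge I_{\sqrt2/4}(w_0)\ge N/10$.

For gradient descent, $t\le k\ln2$, and Theorem 3.1 gives the two lower bounds. For momentum, put $x=B/N$ and $\ell=16\Lambda^2/N$. Theorem 4.1 gives
$$0.09\le x\ln(1+\ell/x)\le x\ln(1+\ell)+\sqrt x.$$
Thus $B=\Omega(N/\ln(e+\Lambda^2/N))$, and the two values of $B$ give the remaining lower bounds.

For the upper bounds, Theorem 5.1(ii) gives exact absence with momentum. Gradient descent reaches $w_k=ay$ with $a\le1/30$ after $\lceil7/\epsilon\rceil$ steps, and (3) then gives $I_{1/4}(w_k)\le8a^2N\le N/100$.
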